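# Trusting a Friend Instead of the Server: The Price of Distrust in a Private Gang of Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A collaborative bandit can protect its users' rewards globally, through a trusted server, or locally, with no trust at all. The known regret bounds for $N$ users suggest that distrusting the server costs a factor $\sqrt N$. We determine the worst-case cost in the Gang of Bandits model, and show how far it falls when users trust their friends in the graph that defines the collaboration.

We assume a known unweighted graph, public arrivals and contexts, and pure differential privacy for each reward. All rates hold up to factors polynomial in the context dimension and in $\log(NT)$, where $T$ is the horizon. Under worst-case arrivals, trusting one friend achieves the minimax regret of a trusted server on every graph, and this regret depends only on the degree sequence. Local privacy loses at most a factor $N^{1/6}$. For an arrival sequence known in advance, the two losses are at most $N^{1/4}$ and $N^{1/2}$. Explicit graphs, with privacy budgets polynomially small in $N$, show that no interactive protocol improves these three exponents.

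**KEYWORDS:** differential privacy; trust graphs; collaborative bandits; lower bounds

## 1 INTRODUCTION

A social recommender learns faster by sharing feedback among connected users, and the sharing exposes that feedback. Wang et al. [21] gave globally and locally private versions of two such algorithms, CoLin and GOBLin. The privacy term of their local regret bound is about $\sqrt N$ times that of their global bound. They regard this gap as unavoidable, and they leave lower bounds open.

Their setting contains a resource that neither of their privacy models uses. The social graph says whose tastes are similar, but it also says who might be trusted. A user who will not show her clicks to a company may show them to a friend. For computing a sum, such trust can be nearly worthless: on a cycle, the error remains of order $\sqrt N$ times that of a trusted server [12]. In a gang of bandits, however, trust and similarity are linked. A user with few friends has few people to trust, but the model also constrains her taste only weakly, so even a trusted server learns little about her from others.

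We quantify this link. Table 1 gives the largest possible ratio between the minimax regret without a trusted server and the minimax regret with one.

**Table 1: Worst-case ratio to the globally private minimax regret, up to factors polynomial in the dimension $d$ and $\log(NT)$.**

| | Trust nobody | Trust friends |
|---|---|---|
| Worst-case arrivals | $N^{1/6}$ | $1$ |
| Known arrival sequence | $N^{1/2}$ | $N^{1/4}$ |

Each entry is an upper bound for every unweighted graph, horizon, smoothness level and budget $\epsilon\le1$ (Theorems 1–3). Each is attained for suitable parameters (Theorem 4). In our friend protocols, a user shows her rewards to a single friend, and no cryptography is used. The table compares total minimax regrets, whereas [21] compares the added terms of two upper bounds.

## 2 RELATED WORK

**Collaborative bandits.** The model is due to Cesa-Bianchi et al. [6]. Their bounds, the private bounds of [21], and the kernel extension [22] are upper bounds in terms of spectral quantities. Bellet et al. [3] privately learn graph-smooth models, but treat neighbors as untrusted.

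**Trust models.** Ghazi et al. [12] introduced differential privacy on trust graphs. For summation, they use dominating sets for upper bounds and disjoint neighborhoods for lower bounds. We borrow their definition and both devices. Their data are unrelated to the graph, whereas our results come from the graph's double role. Polynomial costs in the number of untrusting data holders appear in federated estimation [5] and federated bandits [25]. We know of no earlier regret bounds under trust-graph privacy.

**Private linear bandits.** The privacy terms in [18, 21] grow as $\sqrt T$. With a trusted server, a term polylogarithmic in $T$ is now known for stochastic contexts [8] and, under approximate joint privacy, for adversarial ones [24]. We do not claim that phenomenon as new. Algorithm 1 assembles known tools: layered elimination [2, 20], uncertainty weights [23, 24] and the tree mechanism [7, 11]. We also use min-hashing [4], adaptive partitions [19], and outlier removal in the spirit of [10].

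## 3 PRELIMINARIES

### 3.1 Gang of Bandits

Let $G$ be a simple undirected graph on $N$ users, with Laplacian $L$. Let $\mathcal N[u]$ consist of $u$ and her neighbors, and put $D_u=|\mathcal N[u]|$. User $u$ has an unknown parameter $\theta_u\in\mathbb R^d$. The *energy* is GOBLin's quadratic form $I+L$:
$$\mathcal E(\theta)=\sum_u\|\theta_u\|^2+\sum_{uv\in E(G)}\|\theta_u-\theta_v\|^2 .$$
We call $\theta$ *admissible* if $\mathcal E(\theta)\le B^2$ and all $\|\theta_u\|\le1$.

In round $t\le T$, a user $u_t$ and a finite arm set $\mathcal A_t$ in the unit ball become public. Both sequences are fixed before the interaction. The server publicly recommends $x_t\in\mathcal A_t$. Only $u_t$ sees the reward $r_t\in[-1,1]$, whose conditional mean is $\langle\theta_{u_t},x_t\rangle$. The regret is
$$\mathbb E\sum_t\max_{x\in\mathcal A_t}\langle\theta_{u_t},x-x_t\rangle .$$
The graph, $T$, $B>0$ and $\epsilon\in(0,1]$ are known.

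Whatever is recommended, round $t$ costs at most $2\|\theta_{u_t}\|$. Averaging $\|\theta_u\|^2\le2\|\theta_v\|^2+2\|\theta_u-\theta_v\|^2$ over $v\in\mathcal N[u]$ gives
$$\|\theta_u\|^2\le 2B^2/D_u. \tag{1}$$

### 3.2 Differential Privacy

The users and the server follow a protocol. They have public coins and independent private coins, and may exchange private messages between rounds.

**Definition 1.** A protocol is *$\epsilon$-private* if the following holds for all arrivals, all arm sets, and any two reward sequences differing only in $r_t$. Every event determined by the public information and the joint view of the parties that $u_t$ does not trust changes in probability by a factor of at most $e^\epsilon$.

Under *global* privacy, users trust all parties, so only the public output is protected. Under *friend* privacy, $u$ trusts $\mathcal N[u]$. Under *local* privacy, she trusts only herself. As in [21], she may accumulate rewards before reporting them.

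### 3.3 Minimax Regret

Let $R_{\rm glo}\le R_{\rm fri}\le R_{\rm loc}$ be the minimax regrets in the three models. The worst case is over admissible parameters, reward laws, arm sets and arrivals. We write $R_{\rm glo}(\mathbf u)$, and so on, when the arrival sequence $\mathbf u$ is fixed and known. The notation $X\lesssim Y$ hides a factor polynomial in $d$ and $\log(2NT)$, and $c>0$ denotes absolute constants.

## 4 PRIVATE COLLABORATIVE BANDITS: WORST-CASE ARRIVALS

### 4.1 A Linear Bandit with Several Curators

Our subroutine handles $n\le T$ of the rounds, without knowing $n$. Arms have features $\varphi\in\mathbb R^p$ with $\|\varphi\|\le1$. Each round is publicly assigned to one of $m\le N$ *curators*, who receives its reward. The features in curator $i$'s rounds lie in a known subspace $E_i$ of dimension at most $d$. For some $\vartheta$ with $\|\vartheta\|\le\sqrt N$, every arm's mean reward in round $t$ is within $\zeta_t$ of $\langle\varphi,\vartheta\rangle$.

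Put $H=1+\lfloor\log_2T\rfloor$ and $\eta_j=(\beta+C)2^{-j}+\beta'4^{-j}$. Here $C\ge0$ is an input, and $\beta\lesssim\sqrt p$ and $\beta'\lesssim\sqrt m/\epsilon$ are specified in Appendix A.

**Algorithm 1 (Layered elimination with curators).** Initialize $V_j=I/N$ and $\hat\vartheta_j=0$ for each layer $j\le H$.

1. In each round, start with all arms and go through $j=1,\dots,H$.
   - If a surviving arm has $\|\varphi\|_{V_j^{-1}}>2^{-j}$, recommend it and leave the loop. Add the round to layer $j$'s current batch, with $\omega_t=2^{-j}/\|\varphi\|_{V_j^{-1}}$ and $\psi_t=\omega_t\varphi$.
   - Otherwise, discard the arms whose estimate $\langle\varphi,\hat\vartheta_j\rangle$ is more than $2\eta_j$ below the best surviving estimate.

   If no layer takes the round, recommend any survivor.
2. When layer $j$'s batch has $4^j$ rounds, close it and add its $\sum\psi_t\psi_t^\top$ to $V_j$. Suppose it is the layer's $s$-th batch, and $2^e$ is the largest power of two dividing $s$. Call the last $2^e$ batches a *block*.
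3. Each curator $i$ publishes $V_j^{-1/2}\sum\psi_t\omega_tr_t$, summed over her rounds in the block. She first adds independent Laplace noise of scale $2^{1-j}\sqrt d\,H/\epsilon$ to each coordinate in a public orthonormal basis of $V_j^{-1/2}E_i$.
4. The server multiplies these releases by $V_j^{1/2}$ and stores their sum. It sets $\hat\vartheta_j$ to $V_j^{-1}$ times the total stored for the at most $H$ blocks that partition batches $1,\dots,s$.

#### 4.1.1 Privacy Analysis

**Lemma 1 (Privacy).** *Run any number of copies of Algorithm 1, routing each round to at most one copy by public information. If every user trusts her curator, the protocol is $\epsilon$-private.*

*Proof.* Fix the public coins and all published values. They determine the arms, weights, batches and matrices. The reward $r_t$ enters at most $H$ releases. Since $V_j$ only grows, changing $r_t$ moves each by at most $2^{1-j}\sqrt d$ in $\ell_1$ norm. The joint density of the published values therefore changes by a factor of at most $e^\epsilon$. The views of all parties other than $u_t$ and her curator are functions of the public information and the other rewards. ∎

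#### 4.1.2 Regret Analysis

**Lemma 2 (Regret).** *Algorithm 1 has regret $\lesssim p\sqrt n+p\sqrt m/\epsilon+\Delta$, where*

*(a) $\Delta=\sqrt p\,n\max_t\zeta_t$ if $C=0$;*

*(b) $\Delta=C\sqrt{pn}$ if $\sum_t\zeta_t^2\le C^2$.*

The proof is in Appendix A. A user *learns alone* if she has her own copy and is its curator. This is locally private, and costs $\lesssim\sqrt{n_u}+1/\epsilon$ over her $n_u$ rounds.

### 4.2 Friend Privacy

Sort the neighborhood sizes as $D_{(1)}\le\dots\le D_{(N)}$, and define
$$f(k)=\sqrt{kT}+\frac k\epsilon,\qquad g(k)=\frac{BT}{\sqrt{kD_{(k)}}},\qquad \rho=\max_{1\le k\le N}\min\{T,f(k),g(k)\}.$$
Low-degree users will learn alone. The following algorithm serves a set $S$ of users who all have $D_u\ge D$, for an integer $D$. It takes an integer parameter $1\le k\le T$.

**Algorithm 2 (Pool at a friend, then split).**

1. Publicly give every vertex an independent uniform label in $[0,1]$. Let $h(u)$ be the member of $\mathcal N[u]$ with the smallest label.
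2. Cut each set $\{u\in S:h(u)=v\}$ into pieces of size $D$ and at most one smaller piece. Make each piece the root of a balanced binary tree of subsets, whose leaves are single users.
3. Start with the roots active. Each active node serves its users with a fresh copy of Algorithm 1, using $\varphi=x$ and $C=0$.
4. An internal node retires after serving $n_0=\lceil T/k\rceil$ rounds, and its two children become active.

For friend privacy, a node's only curator is the common friend $h(u)$, so $m=1$. For local privacy, each user is her own curator, so we may take $m=D$.

**Lemma 3 (Regret of Algorithm 2).** *For every arrival sequence, the regret on $S$ is*
$$\lesssim\sqrt{kT}+\frac{k\sqrt m}{\epsilon}+\frac{BT}{\sqrt{kD}}.$$

*Proof.* Put $\delta_u=\|\theta_u-\theta_{h(u)}\|$. Since $h(u)$ is uniform on $\mathcal N[u]$,
$$\mathbb E\sum_{u\in S}\delta_u^2\le 2B^2/D. \tag{2}$$
A vertex with label $x$ is chosen by a given user with probability at most $(1-x)^{D-1}$. Splitting the integral at $x=\min\{1,(\ln N)/D\}$ gives
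$$\Pr[v\in h(S)]\le\int_0^1\min\{1,N(1-x)^{D-1}\}\,dx\le\frac{1+\ln N}{D}. \tag{3}$$

*Light pieces.* For a piece $\nu$ with common friend $v$, let $a_\nu=\max_{u\in\nu}\|\theta_u\|$. Then
$$a_\nu^2\le2\|\theta_v\|^2+2\sum_{u\in\nu}\delta_u^2.$$
If $|\nu|=D$, then $\|\theta_v\|^2\le\frac2D\sum_{u\in\nu}(\|\theta_u\|^2+\delta_u^2)$. Each $v\in h(S)$ has at most one smaller piece. So (2) and (3) give $\mathbb E\sum_\nu a_\nu^2\lesssim B^2/D$.

Call a piece *light* if its total number $n_\nu$ of arrivals is below $n_0$. By Cauchy–Schwarz and $n_0\le2T/k$, the light pieces cost at most
$$2\,\mathbb E\sum_{\nu\text{ light}} n_\nu a_\nu\le2\sqrt{n_0T}\,\Big(\mathbb E\sum_\nu a_\nu^2\Big)^{1/2}\lesssim\frac{BT}{\sqrt{kD}}.$$

*Other pieces.* At most $k$ pieces are not light, and at most $k$ nodes retire. These pieces therefore activate at most $3k$ nodes. Condition on the labels and apply Lemma 2(a) to each node. The first two terms sum to $\lesssim\sqrt{kT}+k\sqrt m/\epsilon$.

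At a leaf $\{u\}$, take $\vartheta=\theta_u$, so $\Delta=0$. At an internal node $\nu$, take $\vartheta=\theta_v$, so $\zeta_t\le\max_{u\in\nu}\delta_u$. An internal node serves at most $n_0$ rounds, and each user belongs to at most $\lceil\log_2N\rceil$ internal nodes. By Cauchy–Schwarz, the terms $\Delta$ sum to $\lesssim(n_0T\sum_u\delta_u^2)^{1/2}$. Now use (2). ∎

A trusted server cannot avoid these costs. The next lemma is proved in Appendix B.

**Lemma 4 (Global lower bound).** *If $s$ users with $D_u\le D$ each appear at least $n\ge1$ times in $\mathbf u$, then*
$$R_{\rm glo}(\mathbf u)\ge c\min\big\{sn,\ Bn\sqrt{s/D},\ s(\sqrt n+1/\epsilon)\big\}.$$

**Theorem 1 (One friend suffices).** *On every graph, under worst-case arrivals,*
$$c\rho\le R_{\rm glo}\le R_{\rm fri}\lesssim\rho .$$

*Proof.* Since $f(T)\ge T$ and $g$ decreases, the maximum defining $\rho$ is attained at some $k\le T$. Let the $k$ lowest-degree users arrive at least $\lfloor T/k\rfloor$ times each. Lemma 4 gives the lower bound.

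The upper bound is trivial if $\rho=T$. Otherwise, let $k\in\{0,\dots,N\}$ be largest with $f(k)\le\rho$, and note that $k<T$. The $k$ lowest-degree users learn alone, at total cost $\lesssim f(k)\le\rho$.

If $k<N$, then $f(k+1)>\rho$, which forces $g(k+1)\le\rho$. With $D=D_{(k+1)}$, this reads
$$BT/\sqrt D\le\rho\sqrt{k+1}. \tag{4}$$
If $k=0$, any recommendations cost $O(\rho)$, by (1). If $k\ge1$, Lemma 3 with $m=1$ serves the remaining users at cost $\lesssim\rho$. Privacy follows from Lemma 1. ∎

For example, if every $D_u$ equals $D$, then up to constants
$$\rho=\min\Big\{T,\ \frac{BT}{\sqrt D},\ \sqrt{NT}+\frac N\epsilon,\ \frac{B^{1/2}T^{3/4}}{D^{1/4}}+\frac{(BT)^{2/3}}{(D\epsilon)^{1/3}}\Big\}.$$
Thus an expander and a disjoint union of cliques of the same degree have the same rate, despite their very different spectra.

### 4.3 Local Privacy

**Theorem 2 (Local privacy).** *On every graph, under worst-case arrivals,*
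$$R_{\rm loc}\lesssim D_{(N)}^{1/6}R_{\rm glo}\le N^{1/6}R_{\rm glo}.$$

*Proof.* Follow the preceding proof, but serve the remaining users by the local version of Algorithm 2 with parameter $k'=\lfloor k/D^{1/3}\rfloor$.

If $k'=0$, then $k+1\le2D^{1/3}$. By (1) and (4), any recommendations then cost $O(D^{1/6}\rho)$.

Otherwise $k/(2D^{1/3})\le k'\le k/D^{1/3}$. With $m=D$, the three terms of Lemma 3 are at most $\rho$, $D^{1/6}\rho$ and $2D^{1/6}\rho$. ∎

## 5 PRIVATE COLLABORATIVE BANDITS: KNOWN ARRIVALS

A trusted server can do much better than $\rho$ on particular sequences, such as the equal-frequency arrivals used for the comparison in [21]. We now compete with it on each sequence separately.

**Theorem 3 (Known arrivals).** *For every graph and known arrival sequence $\mathbf u$,*
$$R_{\rm loc}(\mathbf u)\lesssim\max_u\sqrt{D_u}\;R_{\rm glo}(\mathbf u),\qquad R_{\rm fri}(\mathbf u)\lesssim\max_u\min\Big\{\sqrt{D_u},\sqrt{N/D_u}\Big\}\,R_{\rm glo}(\mathbf u).$$
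*The two factors are at most $N^{1/2}$ and $N^{1/4}$.*

The rest of this section proves the theorem. Write $R=R_{\rm glo}(\mathbf u)$, which is positive by Lemma 4, and let $n_u$ count the arrivals of $u$. Partition the arriving users into polylogarithmically many classes on which $n\le n_u<2n$ and $D\le D_u<2D$, with $n$ and $D$ powers of two. We serve the classes separately.

### 5.1 Local Privacy

Let $S$ be any set of $s$ users in one class, and apply Lemma 4. If its first term is the minimum, any recommendations to $S$ cost $O(R)$. If its third term is the minimum, learning alone costs $\lesssim R$. In the remaining case,
$$Bn\sqrt{s/D}\lesssim R. \tag{5}$$
Any recommendations then cost at most $4n\sum_{u\in S}\|\theta_u\|\le4nB\sqrt s\lesssim\sqrt D\,R$. This proves the local bound, and the $\sqrt D$ half of the friend bound.

### 5.2 Friend Privacy

It remains to serve a class with $D\ge2$ at cost $\lesssim\sqrt{N/D}\,R$. It suffices to serve a quarter of any subset of the class at this cost, since we can repeat $O(\log N)$ times on the users left over.

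**Lemma 5 (Grouping).** *Every subset of the class contains a set $S$ of at least half its users, partitioned into $M\lesssim N/D$ groups, with the following properties. Each group lies in a closed neighborhood. If $\Pi$ replaces each coordinate by its group average, then*
$$\|(I-\Pi)x_S\|^2\le\lambda\,\mathcal E(x)\quad\text{for all }x\in\mathbb R^N,\qquad\text{where }\lambda\lesssim1/D. \tag{6}$$

*Proof.* We use two standard facts.

- Deleting at most a $1/32$ fraction of a graph's edges can leave every nontrivial component with conductance at least $\phi=c/\log(2N)$ [14].
- In a graph of conductance at least $\phi$, Cheeger's inequality [9] gives $\min_b\sum_u\deg(u)(x_u-b)^2\le2\phi^{-2}\sum_{uv\in E}(x_u-x_v)^2$.

Let the subset have $s_0$ users. Apply the first fact to the at most $2Ds_0$ edges that meet it. The deleted edges have at most $Ds_0/8$ endpoints in total, and each of these users starts with degree at least $D/2$. So at least half of them retain degree at least $D/4$. Let these form $S$.

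In a component $Z$ meeting $S$, some vertex is adjacent to a $D/(4|Z|)$ fraction of any given subset of $S\cap Z$. Greedy covering therefore partitions $S\cap Z$ into at most $4|Z|(1+\ln N)/D$ groups, each inside a neighborhood. The groups refine the components, so Cheeger's inequality gives (6) with $\lambda=8/(\phi^2D)$. ∎

Fix this $S$ and put $s=|S|$. We will serve half of $S$ at cost $\lesssim\sqrt M R$. By Section 5.1, we may assume (5).

**Step 1: Removing outliers.** For $J\subseteq S$, let $K_J$ be the principal submatrix of $(I+L)^{-1}$ on $J$. By the Schur complement formula, the least energy of an extension of $z\in\mathbb R^J$ to all users is $z^\top K_J^{-1}z$. Hence (6) says $K_S^{1/2}(I-\Pi)K_S^{1/2}\preceq\lambda I$, so $K_S$ has at most $M$ eigenvalues above $\lambda$. Keeping its top $M$ eigenvalues gives a matrix $F$ with
$$\operatorname{rank}F\le M,\qquad F\preceq K_S\preceq F+\lambda I,\qquad 0\preceq F\preceq I .$$

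Put $W=\lceil\log_2(4N^2)\rceil$. Define real numbers $r,\tau>0$ by
$$\sqrt{rsn}+r/\epsilon=2^{18}W^3R,\qquad\tau=r/s. \tag{7}$$
For $\kappa>0$, let
$$\Psi(\kappa)=\min_{J\subseteq S}\big\{\ln\det(I+F_J/\kappa)+\tau|S\setminus J|\big\}.$$
For a minimizer $J$, put $A=F_J(F_J+\kappa I)^{-1}$. Deleting $u$ from $J$ lowers the log-determinant by $-\ln(1-A_{uu})\ge A_{uu}$, so minimality gives $A_{uu}\le\tau$. Also $\Psi(\kappa/2)-\Psi(\kappa)\le\operatorname{tr}A$, because $\ln\frac{1+2x}{1+x}\le\frac x{1+x}$.

Start at $\kappa=4s/r$, where $\Psi(\kappa)\le\operatorname{tr}F/\kappa\le r/4$. Halve $\kappa$ until either $\operatorname{tr}A\ge r/(4W)$ or $W$ halvings have been made. At the end $\Psi(\kappa)\le r/2$, so
$$|J|\ge s/2,\qquad\ln\det(I+F_J/\kappa)\le r/2. \tag{8}$$

**Step 2: A lower bound for the trusted server.** We claim that either $sn\lesssim R$, in which case any recommendations to $S$ suffice, or
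$$Bn\sqrt{\kappa rs}\lesssim\sqrt M\,R. \tag{9}$$
After $W$ halvings we have $\kappa r\le1/D$, and (9) follows from (5). So suppose $\operatorname{tr}A\ge r/(4W)$, and set
$$Y=\min\big\{sn/W,\ Bn\sqrt{\kappa rs/M},\ 64WR\big\},\qquad\alpha=Y/(sn).$$

Write $A=QQ^\top$, where $Q$ has $M$ columns, and draw $z$ uniformly from $\{\pm1\}^M$. By Hoeffding's inequality and $A_{uu}\le\tau$, the event $\Omega=\{\|Qz\|_\infty\le W\sqrt\tau\}$ fails with probability at most $2Ne^{-W^2/2}\le1/16$. Give the users in $J$ the scalar parameters
$$\alpha\tau^{-1/2}\,\mathbf 1_\Omega\,Qz\in[-1,1]^J .$$
Since $A\preceq K_J/\kappa$, their least-energy extension has energy at most $\alpha^2M/(\tau\kappa)\le B^2$. Clipping it to $[-1,1]$ does not increase the energy, so we obtain an admissible prior.

We apply Lemma 8 of Appendix B, making the first $n$ rounds of each user in $J$ active. Khintchine's inequality and Cauchy–Schwarz give
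$$\mathbb E\,\mathbf 1_\Omega|(Qz)_u|\ge\big(3^{-1/2}-\tfrac14\big)\sqrt{A_{uu}}\ge A_{uu}/(4\sqrt\tau).$$
The vector $\mu$ of parameters in the active rounds therefore satisfies
$$Y/(16W)\le\mathbb E\|\mu\|_1\le Y,\qquad\mathbb E\|\mu\|_2^2\le Y^2/(sn).$$
For a fixed sign vector $a$, the variable $\langle\mu,a\rangle$ is $\mathbf 1_\Omega$ times a Rademacher sum. Since $A\preceq I$, that sum has variance at most $\alpha^2sn^2/\tau=Y^2/r$. The event $\Omega$ is symmetric in $z$, so the factor $\mathbf 1_\Omega$ can only reduce the moment generating function. Lemma 8 yields
$$R\ge\frac Y{16W}-Y\sqrt{2\min\Big\{\frac{\epsilon Y}r,\ \frac{Y^2}{rsn}\Big\}}.$$
By (7) and $Y\le64WR$, the minimum is at most $2^{-11}W^{-2}$. Hence $Y\le32WR$. So $Y$ equals one of the first two terms in its definition, which proves the claim.

**Step 3: The protocol on $J$.** Let the columns of $U$ be orthonormal eigenvectors of $F_J$ for its $q$ eigenvalues that are at least $\kappa$. By (8), $q\le\min\{r,M\}$. Since $\ln(1+x)\ge x/2$ on $[0,1]$, (8) also shows that every other eigenvalue is at most $\kappa'=\kappa\min\{1,r\}$.

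Let $\Theta$ have rows $\theta_u$, $u\in J$. We have $\operatorname{tr}(\Theta^\top K_J^{-1}\Theta)\le B^2$ and $K_J\preceq F_J+\lambda I$, so
$$\|(I-UU^\top)\Theta\|_F^2\le B^2(\kappa'+\lambda).$$
If $q=0$, any recommendations cost at most $4nB\sqrt{s(\kappa'+\lambda)}\lesssim\sqrt MR$, by (5) and (9).

Otherwise, restrict the groups to $J$ and let $\Pi$ now average within the restricted groups. Inequality (6) still holds. The rows $z_u$ of $\Pi U$ have norm at most one and are constant on each group. Run one copy of Algorithm 1 with features $z_u\otimes x$, and with each group's common friend as that group's curator. A group's features span at most $d$ dimensions, as required, and Lemma 1 gives friend privacy.

Take $\vartheta=U^\top\Theta$, whose Frobenius norm is at most $\sqrt N$. The model error is the orthogonal sum
$$\Theta-\Pi U\vartheta=(I-\Pi)\Theta+\Pi(I-UU^\top)\Theta .$$
So $C^2=2nB^2(\kappa'+2\lambda)$ is valid in Lemma 2(b), and the regret is
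$$\lesssim q\sqrt{sn}+\frac{q\sqrt M}\epsilon+Bn\sqrt{qs(\kappa'+\lambda)}.$$
Since $q\le\min\{r,M\}$, this is
$$\lesssim\sqrt M\Big(\sqrt{rsn}+\frac r\epsilon+Bn\sqrt{s/D}\Big)+Bn\sqrt{\kappa rs}.$$
By (5), (7) and (9), it is $\lesssim\sqrt MR$. This completes the proof of Theorem 3. ∎

## 6 MATCHING EXAMPLES

The next lemma holds for arbitrary interactive protocols. It is proved in Appendix B.

**Lemma 6 (Isolated circles of trust).** *Let $P_1,\dots,P_m$ be disjoint sets of users. Suppose that, for each $i$, the sequence $\mathbf u$ has $n'$ rounds whose users trust only members of $P_i$. Put $\alpha=1/(2\epsilon n'\sqrt m)$. If $\alpha\le1$ and $\alpha\sqrt N\le B$, then every $\epsilon$-private protocol has worst-case regret at least $\sqrt m/(4\epsilon)$ on $\mathbf u$.*

The *half-linked grid* has $N=2m^2$ users, arranged in $m$ rows and $2m$ columns. Every row is a clique, and so is each of the first $m$ columns.

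**Theorem 4 (The exponents are optimal).** *Let $N$ divide $T$, let every user appear $T/N$ times in $\mathbf u$, and let $\sqrt N/T\le\epsilon\le1/\sqrt T$.*

*(a) On the complete graph with $B=N/(2\epsilon T)$,*
$$R_{\rm loc}\ge R_{\rm loc}(\mathbf u)\ge\frac{\sqrt N}{4\epsilon},\qquad R_{\rm glo}\lesssim\frac{N^{1/3}}\epsilon,\qquad R_{\rm glo}(\mathbf u)\lesssim\frac1\epsilon .$$

*(b) On the half-linked grid with $B=\sqrt{mN}/(\epsilon T)$,*
$$R_{\rm fri}(\mathbf u)\ge\frac{(N/2)^{1/4}}{4\epsilon},\qquad R_{\rm glo}(\mathbf u)\lesssim\frac1\epsilon .$$

*Proof.* (a) Lemma 6, with singletons and $n'=T/N$, gives the lower bound. Here $f(k)\le2k/\epsilon$ and $g(k)=\sqrt{N/k}/(2\epsilon)$. Thus $\rho\le2N^{1/3}/\epsilon$, and Theorem 1 bounds $R_{\rm glo}$.

On the complete graph, the mean parameter $\bar\theta$ satisfies $\sum_u\|\theta_u-\bar\theta\|^2\le B^2/N$. Run Algorithm 1 with the server as sole curator, $\varphi=x$ and $C^2=TB^2/N^2$. On $\mathbf u$, Lemma 2(b) gives regret $\lesssim\sqrt T+1/\epsilon+TB/N\le3/\epsilon$.

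(b) A user in the last $m$ columns trusts only her own row. Lemma 6, with the rows as the sets $P_i$ and $n'=T/(2m)$, gives the lower bound.

For the upper bound, take $x\in\mathbb R^N$. Let $b_i$ be the mean of row $i$, and $w_i$ the row's sum of squared deviations from $b_i$. Let $\gamma_i$ be the mean of the row's first $m$ entries, and $\bar\gamma$ the mean of the $\gamma_i$.

The row edges have energy $2m\sum_iw_i$. By Jensen's inequality, the column edges have energy at least $m^2\sum_i(\gamma_i-\bar\gamma)^2$. Also $m(\gamma_i-b_i)^2\le w_i$. Therefore
$$\sum_u(x_u-\bar\gamma)^2=\sum_iw_i+2m\sum_i(b_i-\bar\gamma)^2\le5\sum_iw_i+4m\sum_i(\gamma_i-\bar\gamma)^2\le\frac{4\mathcal E(x)}m .$$
Apply this to each coordinate of $\theta$, and run the server's algorithm from (a) with $C^2=4TB^2/(mN)$. Then $C\sqrt T=2/\epsilon$, so the regret is $\lesssim1/\epsilon$. ∎

Taking $T=N$ and $\epsilon=N^{-1/2}$ gives the three gaps in Table 1. For other values of $N$ in (b), add isolated users who never arrive.

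Two restrictions in these results are necessary.

**Large gaps need small budgets.** Each user can report a random sign with mean $\tanh(\epsilon/2)\,r_t$, which is locally private. The reports are rewards for the admissible parameter $\tanh(\epsilon/2)\,\theta$, and the server can run any global protocol on them. Hence $R_{\rm loc}\le\coth(\epsilon/2)R_{\rm glo}$, for worst-case or known arrivals.

**Theorem 1 does not extend to arbitrary edge weights.** Infinitely heavy edges on a cycle force all users to share one parameter. A trusted server then has regret $\lesssim\sqrt T+1/\epsilon$, by Lemma 2. Take $B=\sqrt N$, $N$ divisible by 3, and $T,\epsilon$ as in Theorem 4. The proof of Lemma 6 uses only constant parameters, so $N/3$ disjoint neighborhoods force regret $\Omega(\sqrt N/\epsilon)$ under friend privacy.

## 7 CONCLUSION

In fixed dimension and up to logarithms, Table 1 settles the worst-case cost of distrusting the server in an unweighted gang of bandits. The factor $\sqrt N$ suggested in [21] occurs for known arrivals. Under worst-case arrivals it falls to $N^{1/6}$, and it disappears once each user trusts one friend.

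We have not optimized the dependence on $d$. The protocol of Section 5.2 is an existence result, and we make no claim about its running time. Approximate privacy, dishonest friends and the corresponding questions for CoLin are not addressed here.

## A PROOF OF LEMMA 2

**Layer sizes.** Put $\Gamma=1+p\log_2(1+NT)$. Before it is added to $V_j$, a full batch satisfies $\operatorname{tr}(V_j^{-1}\sum\psi_t\psi_t^\top)=1$, so it at least doubles $\det V_j$. The determinant grows by a total factor of at most $(1+NT)^p$. Layer $j$ therefore takes $n_j\le\min\{n,4^j\Gamma\}$ rounds. This also holds for $j=H+1$, which counts the rounds taken by no layer.

**Confidence bound.** Let $\delta=1/(3T^2)$, and set
$$\beta=1+\sqrt{\Gamma+2\ln(1/\delta)},\qquad\beta'=\frac{2H^2d\sqrt m}\epsilon\,\ln\frac{md}\delta\,\sqrt{2\ln\frac2\delta}.$$
The vector $V_j(\hat\vartheta_j-\vartheta)$ is a sum of four terms, which we bound in the $V_j^{-1}$ norm.

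1. The regularization term $-\vartheta/N$ contributes at most 1.
2. The weighted reward noise is conditionally 1-sub-Gaussian. By [1, Theorem 1], with probability $1-\delta$ its squared contribution never exceeds $\ln\det(NV_j)+2\ln(1/\delta)\le(\beta-1)^2$.
3. The model errors contribute at most $C_j=(\sum\zeta_t^2)^{1/2}$, summed over layer $j$. This holds because $\sum\psi_t\psi_t^\top\preceq V_j$ over the closed batches, and $\omega_t\le1$.
4. The published noise of one block is a sum of at most $md$ unit vectors with independent Laplace coefficients. With probability $1-\delta$, no coefficient exceeds $\ln(md/\delta)$ times its scale. Condition on the magnitudes and use the bound $\Pr[\|\sum\pm v_i\|>x(\sum\|v_i\|^2)^{1/2}]\le2e^{-x^2/2}$ [16]. The sum has norm at most $2^{-j}\beta'/H$ with probability $1-2\delta$. An estimate uses at most $H$ blocks and $V_j$ only grows, so the contribution is at most $2^{-j}\beta'$.

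There are at most $T$ layers and $T$ blocks. All these bounds therefore hold with probability at least $1-1/T$, and their failure adds at most 2 to the regret.

When they hold and layer $j$ eliminates, every estimate it uses has error at most $2^{-j}(\beta+C_j+2^{-j}\beta')\le\eta_j+\xi$. Here $\xi=\sqrt\Gamma\max_t\zeta_t$ in case (a), and $\xi=0$ in case (b).

**Regret.** Value the arms by $\langle\varphi,\vartheta\rangle$. Every arm kept by layer $j$ is within $4\eta_j+2\xi$ of the best arm entering that layer. If that best arm is discarded, the arm with the highest estimate is within $2\xi$ of it, and is kept. So the best surviving value falls by at most $2\xi$ per layer.

A round taken by layer $j+1$ therefore costs at most $4\eta_j+2H\xi+2\zeta_t$. Layer 1 costs at most $8\Gamma$ in total. Since $n_{j+1}2^{-j}\le2\sqrt{n\Gamma}$ and $n_{j+1}4^{-j}\le4\Gamma$, the regret is at most
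$$2+8\Gamma+8H(\beta+C)\sqrt{n\Gamma}+16H\Gamma\beta'+2Hn\xi+2\sum_t\zeta_t .$$
In case (b), $\sum_t\zeta_t\le C\sqrt n$. Both claims follow. ∎

## B PROOFS OF THE LOWER BOUNDS

All our hard instances use one coordinate. *Active* rounds offer the arms $\pm1$. The other rounds offer only the arm 0, with reward 0. In an active round, arm $a_t$ earns $a_ty_t$, where the $y_t\in\{\pm1\}$ are independent with means $\mu_t=\theta_{u_t}$. The regret is $\|\mu\|_1-\mathbb E\langle\mu,a\rangle$.

A private protocol is also private with respect to each $y_t$. Indeed, on the event that the recommendations equal $a$, its run on $y$ coincides with its run on the fixed rewards $(a_ty_t)_t$. Apply Definition 1 and sum over $a$.

The next lemma is a form of the Karwa–Vadhan inequality [15]. The one after it adapts the bias bound of Russo and Zou [17].

**Lemma 7.** *Suppose an event's probability changes by a factor of at most $e^\epsilon$ when one $y_t$ is flipped. Then its probabilities under means $\mu$ and $\mu'$ differ by a factor of at most $\exp(\epsilon\|\mu-\mu'\|_1)$.*

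*Proof.* As a function of one $\mu_t$, the probability is proportional to $1+b\mu_t$, with $|b|\le\tanh(\epsilon/2)\le\epsilon/2\le1/2$. Its logarithmic derivative is thus at most $\epsilon$ in absolute value. ∎

**Lemma 8.** *Consider a prior on admissible parameters such that $\mathbb E e^{x\langle\mu,a\rangle}\le e^{x^2v/2}$ for every real $x$ and every fixed sign vector $a$. Then*
$$R_{\rm glo}(\mathbf u)\ge\mathbb E\|\mu\|_1-\sqrt{2v\min\{\epsilon\,\mathbb E\|\mu\|_1,\ \mathbb E\|\mu\|_2^2\}}.$$

*Proof.* Let $\mathbb P_\mu$ be the law of the recommendations. Lemma 7 gives $\mathrm{KL}(\mathbb P_\mu\|\mathbb P_0)\le\epsilon\|\mu\|_1$. Data processing gives $\mathrm{KL}(\mathbb P_\mu\|\mathbb P_0)\le\|\mu\|_2^2$.

Compare the joint law of $(\mu,a)$ with the product of the prior and $\mathbb P_0$. The Donsker–Varadhan inequality gives
$$x\,\mathbb E\langle\mu,a\rangle\le\mathbb E\,\mathrm{KL}(\mathbb P_\mu\|\mathbb P_0)+x^2v/2.$$
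Optimize over $x>0$. ∎

**Proof of Lemma 4.** Give the $s$ users independent uniform parameters $\pm\alpha$, and everyone else 0, where
$$\alpha=\min\Big\{1,\ \frac B{\sqrt{2sD}},\ \max\Big\{\frac1{8\epsilon n},\frac1{\sqrt{8n}}\Big\}\Big\}.$$
The energy is at most $2sD\alpha^2\le B^2$. Make $n$ rounds of each of these users active. Lemma 8 with $v=sn^2\alpha^2$ gives
$$R_{\rm glo}(\mathbf u)\ge sn\alpha\Big(1-\sqrt{2\min\{\epsilon n\alpha,n\alpha^2\}}\Big)\ge sn\alpha/2.\qquad∎$$

**Proof of Lemma 6.** We merge parties as in [12], and then use a product argument of the kind in [13]. Make the stated $mn'$ rounds active. Consider the two constant parameters $\pm\alpha$, which are admissible because their energy is $N\alpha^2$.

Let $P_0$ consist of the server and the remaining users. Let the *transcript* $\sigma$ consist of the public information and all messages between different sets among $P_0,\dots,P_m$. For each $i\ge1$, the parties outside $P_i$ jointly see all of $\sigma$. So $\sigma$ is $\epsilon$-private with respect to every $y_t$.

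The private coins are independent. Given $y$, the probability of $\sigma$ (or its density, for continuous messages) therefore factors as
$$q_0(\sigma)\prod_{i=1}^mq_i(\sigma,y^{(i)}),$$
where $y^{(i)}$ collects the signs held in $P_i$.

Let $\mathbb P_\pm$ be the laws of $\sigma$ under the two parameters. Let $\mathbb Q_i$ be its law when the signs in $P_i$ have mean $-\alpha$ and all others have mean $\alpha$. The factorization gives
$$\ln\frac{d\mathbb P_+}{d\mathbb P_-}=\sum_{i=1}^m\ell_i,\qquad\ell_i=\ln\frac{d\mathbb P_+}{d\mathbb Q_i}.$$
By Lemma 7, $|\ell_i|\le2\epsilon\alpha n'=m^{-1/2}$. Since $\mathbb E_+e^{-\ell_i}=1$, Hoeffding's lemma gives $\mathbb E_+\ell_i\le1/(2m)$. Hence $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le1/2$, and Pinsker's inequality bounds the total variation distance by $1/2$.

In each active round, the two probabilities of recommending the wrong arm thus sum to at least $1/2$. A mistake costs $2\alpha$. The average of the two regrets is therefore at least $\alpha mn'/2=\sqrt m/(4\epsilon)$. ∎
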